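# The Exact First Order Limit Sets of Perturbed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set $D$ of limits of difference quotients of the stationary points of a variational inequality perturbed in a fixed direction. Qiu and Magnanti proved that $D$ lies in the solution set $S$ of a linearized problem, and conjectured equality. We determine all the sets $D$ that are compatible with a given linearization. We assume their smoothness conditions, the strict Mangasarian-Fromovitz constraint qualification, and a condition weaker than their second order condition. When the linearized feasible region has dimension at least four, the possible sets are exactly the closed subsets of $S$ that meet every component of nonzero index. In lower dimensions the criterion is a 0–1 flow condition on a finite graph, which can be strictly stronger. Consequently, the conjectured equality holds for all such problems with a given linearization if and only if $S$ is finite and each of its points has nonzero index. The functions that realize these sets are continuous, and differentiable at the reference point; we do not claim that they are continuously differentiable.

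**Key Words.** Sensitivity analysis, Variational inequalities, Directional derivatives, Degree theory.

## 1. Introduction

This paper concerns the first order behavior of the parametric problem

VI($\varepsilon$): find $x\in\Omega(\varepsilon)$ with $F(x,\varepsilon)^T(x'-x)\ge0$ for all $x'\in\Omega(\varepsilon)$,

where $\Omega(\varepsilon)=\{x\in\mathbb R^n\mid g(x,\varepsilon)\ge0,\ h(x,\varepsilon)=0\}$. Fix a stationary point $x^*$ of VI($\varepsilon^*$) and a direction $\varepsilon_0$. The problem VI($\varepsilon^*+t\varepsilon_0$) may have many stationary points $x$ near $x^*$. The role of a directional derivative is then played by the set $D$ of all limits of the quotients $(x-x^*)/t$ as $t\downarrow0$.

The classical theory imposes conditions that make the perturbed solution unique. Fiacco [1983] obtains differentiability for nonlinear programs from linear independence, strict complementarity and a second order condition. Jittorntrum [1984] drops strict complementarity and obtains directional derivatives under a strong second order condition. Kyparisis [1990] gives sufficient conditions that allow nonunique multipliers.

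Qiu and Magnanti [1987] allowed nonunique solutions. Their Theorem 3.1 assumes the strict Mangasarian-Fromovitz constraint qualification (SMFCQ) and a second order condition (SOC), and shows that $D$ is contained in the solution set $S$ of a linear variational inequality. Their Conjecture 3.1 asserts that $D=S$. They proved it under linear independence (LI) and strict complementarity for the linear problem.

Kyparisis [1992] and King and Rockafellar [1992] broadened the sufficient conditions for differentiability. Pang [1993] and Gowda and Pang [1994] used degree theory to obtain perturbed solutions; see also Facchinei and Pang [2003]. Levy and Rockafellar [1996] and Gfrerer and Mordukhovich [2019] computed or estimated graphical derivatives under weaker constraint qualifications. Those derivatives allow the direction to vary with $t$, so along a fixed ray they give upper bounds for $D$. To our knowledge, the sets that can actually occur as $D$ have not been determined.

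We determine them here, under the smoothness assumptions of Qiu and Magnanti, SMFCQ, and a weakening of SOC. Besides closedness and the inclusion $D\subseteq S$, there are two restrictions. The first is familiar from degree theory: $D$ meets every component of $S$ with nonzero index. The second comes from certain segments of $S$, which we call bridges, along which the perturbed problem is one-dimensional. The index on either side of a bridge can change by only one unit, and this leads to a flow condition. Theorem 3.1 shows that there are no further restrictions. Bridges can matter in dimension three, but in dimension four or more they can be bypassed by perturbing the constraints.

The restrictions hold in particular for smooth data. The converse uses the full class allowed by Qiu and Magnanti, in which $F$ is continuous but is required to be differentiable in $(x,\varepsilon)$ only at the reference point.

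The converse has antecedents in topology and game theory. O'Neill [1953] showed that a small perturbation of a map can redistribute the index within a component of fixed points. His theorem does not apply directly, since we may perturb only the function and the constraints of the variational inequality. Govindan and Wilson [2005] and Govindan, Laraki and Pahl [2023] overcome a similar difficulty for games by adding duplicate strategies. We add no variables. Combinatorial conditions resembling ours arise for deformations of polyhedra with local cut points; see Wolfenden [1998] and the work of Shi and Scholz described there.

Section 2 introduces the linearization and the index. Section 3 proves the characterization and derives its consequences. Section 4 turns to optimization problems.

## 2. Linearization and index for variational inequalities

A point is *stationary* for VI($\varepsilon$) if it satisfies the Karush-Kuhn-Tucker conditions with $F$ in place of the objective gradient. Let $SP(\varepsilon)$ be the set of such points, and let $x^*\in SP(\varepsilon^*)$.

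**Assumption 2.1.** The functions $F,g,h,\nabla_xg,\nabla_xh$ are continuous near $(x^*,\varepsilon^*)$ and differentiable at that point. Locally, each changes by at most a constant times $\|\varepsilon-\varepsilon^*\|$ when $\varepsilon^*$ is replaced by $\varepsilon$. Moreover, $F(\cdot,\varepsilon^*)$ is $C^1$, and $g(\cdot,\varepsilon^*)$ and $h(\cdot,\varepsilon^*)$ are $C^2$.

These are Assumptions 2.1–2.3 of [15], with the continuity and differentiability of $g$ and $h$ made explicit.

Let $\bar g$ consist of $h$ and the binding components of $g$, and let $\lambda^*$ be a corresponding multiplier at $x^*$. Let $E$ index the equalities and the inequalities with positive multiplier, and let $J$ index the rest of $\bar g$. Put $\mathcal L=F-\nabla_x\bar g^T\lambda^*$ and, with derivatives taken at $(x^*,\varepsilon^*)$,
$$M=\nabla_x\mathcal L,\qquad q=\nabla_\varepsilon\mathcal L\,\varepsilon_0,\qquad B=\nabla_x\bar g,\qquad b=\nabla_\varepsilon\bar g\,\varepsilon_0 .$$
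The *linearization* is the pair $(P,f)$, where
$$P=\{y\mid B_Ey+b_E=0,\ B_Jy+b_J\ge0\},\qquad f(y)=My+q .$$
We write VI$(K,G)$ for the variational inequality with set $K$ and function $G$. Let $S$ be the solution set of VI$(P,f)$; it is denoted $S(\varepsilon_0)^\perp$ in [15]. Let $T=\{y\mid B_Ey=0,\ B_Jy\ge0\}$.

**Assumption 2.2** (SMFCQ). The rows of $B_E$ are linearly independent, and $B_Ez=0$, $B_Jz>0$ for some $z$.

**Assumption 2.3.** The only solution of VI$(T,\,y\mapsto My)$ is zero.

Assumption 2.2 implies that $P$ is nonempty, that $T$ is its recession cone, and that $\operatorname{span}T=\ker B_E$. With $\Lambda=\{\mu\mid\mu_J\ge0\}$, it also gives a constant $\kappa$ such that
$$\|\mu\|\le\kappa\|B'^T\mu\|\quad\text{for all }\mu\in\Lambda\text{ and all }B'\text{ near }B.\tag{2.1}$$
The condition SOC states that $y^TMy>0$ on $T\setminus\{0\}$, and it implies Assumption 2.3. Both conditions depend only on $(P,f)$. The condition LI states that $B$ has full row rank.

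**Definition 2.1.** A parametric problem, together with $x^*,\varepsilon^*,\varepsilon_0$, is *admissible* if Assumptions 2.1–2.3 hold. It has *affine constraints* if $g$ and $h$ are affine in $(x,\varepsilon)$ jointly.

For a small neighborhood $V$ of $x^*$, put
$$X(t)=\{(x-x^*)/t\mid x\in SP(\varepsilon^*+t\varepsilon_0)\cap V\}.$$
The set $D$ consists of the limits of sequences $y_k\in X(t_k)$ with $t_k\downarrow0$. To study it, we rescale the data:
$$f_t(y)=\mathcal L(x^*+ty,\varepsilon^*+t\varepsilon_0)/t,\qquad c_t(y)=\bar g(x^*+ty,\varepsilon^*+t\varepsilon_0)/t,\qquad c_0(y)=By+b.$$
For continuous $G$ and continuously differentiable $c$, call $y$ stationary for $(G,c)$ if some $\mu\in\Lambda$ satisfies
$$G(y)=\nabla c(y)^T\mu,\qquad c_E(y)=0,\qquad c_J(y)\ge0,\qquad \mu^Tc(y)=0.$$
Closeness of such pairs will mean uniform closeness of $G$, $c$ and $\nabla c$ on a fixed ball. By Assumption 2.1, $(f_t,c_t)\to(f,c_0)$.

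The following estimate is of a standard kind (compare [15] and [17]).

**Lemma 2.1.** For an admissible problem, $S$ is a finite union of polytopes. There are a neighborhood $V$ and an open ball $Y\supseteq S$ such that, for small $t>0$, $X(t)$ is the set of stationary points of $(f_t,c_t)$ in $Y$. The set $D$ is a closed subset of $S$.

**Proof.** Suppose $x_k\in SP(\varepsilon^*+t_k\varepsilon_0)$ has multiplier $\lambda_k$, where $x_k\to x^*$ and $t_k\downarrow0$. At this point $\mathcal L=\nabla_x\bar g^T(\lambda_k-\lambda^*)$, so (2.1) gives
$$\|\lambda_k-\lambda^*\|=O(\|x_k-x^*\|+t_k).$$
In particular, the constraints in $E$ are eventually binding. If $t_k/\|x_k-x^*\|\to0$, dividing the stationarity conditions by $\|x_k-x^*\|$ and passing to a subsequence produces a unit solution of VI$(T,\,y\mapsto My)$. This is excluded, so $X(t)$ is uniformly bounded for small $V$ and $t$. The same normalization shows that $S$ is bounded. Enumerating the complementarity patterns expresses $S$ as a finite union of polytopes.

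The substitution $x=x^*+ty$, $\lambda=\lambda^*+t\mu$ now identifies the two notions of stationarity, since $\mu$ is bounded by (2.1). Passing to the limit gives $D\subseteq S$. As an outer limit, $D$ is closed. ∎

For $c$ close to $c_0$ on $\overline Y$, let $K_c(y)$ be the polyhedron obtained by linearizing the constraints $c_E=0$, $c_J\ge0$ at $y$. Assumption 2.2 persists under small changes of $B$. Hence these polyhedra are nonempty and vary continuously with their coefficients [16], as do the Euclidean projections $\Pi$ onto them. The stationary points of $(G,c)$ are the zeros of the *residual*
$$y-\Pi_{K_c(y)}(y-G(y)).$$
If $U\subseteq Y$ is open and $\partial U$ contains no zero, let $\operatorname{ind}(G,c;U)$ be the Brouwer degree of the residual on $U$. When $c$ is affine and describes a polyhedron $K$, this is the usual index of VI$(K,G)$. That index is defined for every nonempty polyhedron and does not depend on its description. We denote it by $\operatorname{ind}(K,G;U)$.

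We use the standard properties of degree: existence of zeros, additivity, homotopy invariance, and stability under uniformly small perturbations [1]. We also use the reduction property: if $\Phi$ takes values in an affine subspace, the degree of $y-\Phi(y)$ equals that of its restriction to the subspace.

For a polyhedron $K$, let $K[a]$ be the face on which $a^Ty$ is minimized. The next lemma is a quantitative form of Robinson's reduction to a face [18].

**Lemma 2.2.** Let $\Gamma$ be a finite set of unit vectors such that each normal cone of $K$ is described by inequalities $\nu^Tw\le0$ with $\nu\in\Gamma$. Suppose $K[a]\ne\emptyset$, and put
$$\delta(a)=\min\{|\nu^Ta|:\nu\in\Gamma,\ \nu^Ta\ne0\},\qquad\min\emptyset=\infty .$$
If $\operatorname{dist}(y,K[a])+\|G(y)-a\|<\delta(a)$, then VI$(K,G)$ and VI$(K[a],G)$ have the same residual at $y$.

**Proof.** Let $w=y-G(y)+a$ and $p=\Pi_{K[a]}(w)$. Then $\|w-p\|<\delta(a)$. Also $p=\Pi_{K[a]}(w-a)$, because $a$ is orthogonal to the face. The normal cone $\Theta$ of $K$ at $p$ contains $-a$, and $w-p\in\Theta+\mathbb R_+a$. Consider a vector $\nu$ in the description of $\Theta$. If $\nu^Ta=0$, then $\nu^T(w-p)\le0$. Otherwise $\nu^Ta\ge\delta(a)$. In both cases $\nu^T(w-a-p)\le0$. Thus $p=\Pi_K(w-a)$. ∎

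Suppose that the solutions in a region where the lemma applies lie in the relative interior $\operatorname{ri}K[a]$. They are then zeros of the component of $G$ parallel to $K[a]$. By the reduction property, their index is the degree of that component on the face.

## 3. Limit sets for variational inequalities

Throughout this section, $(P,f)$ is the linearization of an admissible problem. We first define the objects in our criterion. They depend only on $(P,f)$.

**Definition 3.1.** Let $\sigma$ be a one-dimensional face of $P$ with unit direction $e$. The set
$$A=\{y\in\operatorname{ri}\sigma\mid P[f(y)]=\sigma\}$$
is a *bridge* if it has more than one point. A bridge is *rigid* if $f(A)\cup T^\perp$ spans $e^\perp$.

The vectors $a$ with $P[a]=\sigma$ form an open convex subset of $e^\perp$. Since $f$ is affine, a bridge is therefore an open segment in $S$, and $e^TMe=0$. By Lemma 2.2, a bridge is relatively open in $S$. Since $f(A)$ spans at most two dimensions,
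$$\text{rigid bridges exist only if }\dim P\le3.\tag{3.1}$$

Fix a family $\mathcal A$ of bridges. Its *nodes* are the connected components of $S\setminus\bigcup\mathcal A$. Each end of a bridge in $\mathcal A$ lies in a node, so the nodes and bridges form a finite graph.

A *piece* $W$ is a set of one of two kinds:

- an open segment whose closure lies in a bridge of $\mathcal A$;
- a node together with, at each bridge end in it, an adjacent open segment shorter than half of that bridge.

The points of $\overline W\setminus W$ are the *cuts* of $W$. At a cut $z$, let $e_z$ be the unit vector along the bridge pointing out of $W$. For small $\rho>0$, put
$$U_W=\{y\mid \operatorname{dist}(y,W)<\min(\rho,\operatorname{dist}(y,S\setminus W))\}.$$
Then $U_W\cap S=W$ and $\overline{U_W}\cap S=\overline W$. Near a cut $z$, the set $U_W$ coincides with the half-space $e_z^T(y-z)<0$.

Choose a continuous map $\phi$ with $e_z^T\phi(z)>0$ at every cut, and define
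$$\iota(W)=\operatorname{ind}(P,f+\eta\phi;U_W)\quad\text{for small }\eta>0 .$$
By Lemma 2.2, a solution on $\partial U_W$ would have to be a cut, which the choice of $\phi$ excludes. Homotopy and additivity show that $\iota(W)$ is independent of $\eta$, $\phi$ and $\rho$.

For a piece of the first kind, $\iota(W)=1$, because the tangential component points outward at both ends. For a piece built on a node $N$, the value does not depend on the positions of the cuts, since $\phi$ may be chosen to point outward everywhere between two positions. We denote this value by $\iota(N)$. When $\mathcal A$ is empty, the nodes are the components of $S$, and $\iota$ is their usual index.

**Definition 3.2.** A closed set $C\subseteq S$ is *balanced for $\mathcal A$* if each end of each bridge in $\mathcal A$ can be labelled 0 or 1 so that

(i) the two labels of every bridge disjoint from $C$ sum to 1;

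(ii) the labels at every node $N$ disjoint from $C$ sum to $\iota(N)$.

One can read a label 1 as a unit of flow leaving the node. The next lemma connects the labels with perturbations. For a point $z$ in a bridge with direction $e$, and for $\eta>0$, let
$$\Delta_z=\{y\mid\|y-z\|\le\eta,\ e^T(y-z)=0\}.$$
We say that $\omega\in\{e,-e\}$ *orients* $z$ for $(G,c)$ if $(G+\alpha\omega,c)$ has no stationary point in $\Delta_z$ for any $\alpha\in[0,\eta]$.

**Lemma 3.1.** Let $W$ be a piece, let $\eta$ be sufficiently small, and then let $(G,c)$ be sufficiently close to $(f,c_0)$. If each cut $z$ is oriented by $\omega_z=(1-2\theta_z)e_z$, with $\theta_z\in\{0,1\}$, then
$$\operatorname{ind}(G,c;U_W)=\iota(W)-\sum_z\theta_z .\tag{3.2}$$

**Proof.** Take $\eta<1/2$ so small that the balls of radius $2\eta$ about the cuts are disjoint and $U_W$ is a half-space in each. We also require that Lemma 2.2, with $a=f(z)$, place every solution in such a ball on the bridge, for every function on $P$ within $\eta$ of $f$. Let $\chi_z$ be a cutoff function with values in $[0,1]$, supported within distance $\eta$ of $z$ and equal to 1 near $z$. Put $\phi=\sum_z\chi_z\omega_z$.

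By closeness, $(G,c)$ has no stationary point on $\partial U_W$ outside the discs $\Delta_z$. By orientation, $(G+\alpha\phi,c)$ then has none on $\partial U_W$ for $0\le\alpha\le\eta$. The problem VI$(P,f+\eta\phi)$ also has none there. Homotopy and stability give
$$\operatorname{ind}(G,c;U_W)=\operatorname{ind}(P,f+\eta\phi;U_W).$$
If all $\theta_z$ vanish, the right side is $\iota(W)$.

It remains to change one $\theta_z$ from 0 to 1. In $\phi$, replace $\omega_z$ by $(r-e_z^T(y-z))e_z$, with $|r|$ small. By a linear homotopy, $r>0$ gives the index for $\theta_z=0$, and $r<0$ gives the index for $\theta_z=1$. In a small ball about $z$, the only solution is $z+re_z$, and its index is $-1$. The index on the union of that ball and $U_W$ does not depend on $r$. The solution enters $U_W$ as $r$ becomes negative, so the index on $U_W$ drops by one. ∎

### The Polyhedral Construction

We now realize every balanced set on polyhedra $P_s=P+sQ$, where $Q$ is a polytope in $\operatorname{span}T$. We treat two cases together.

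*Case I.* The family $\mathcal A$ consists of all bridges, and $Q=\{0\}$. We describe $P_s=P$ by $c_0$.

*Case II.* The family $\mathcal A$ consists of the rigid bridges. For each other bridge $A$, choose $u_A\ne0$ orthogonal to $f(A)$, to $T^\perp$, and to the direction of $A$. Let $Q$ be the sum of the segments $[-u_A,u_A]$.

In Case II, the polyhedra $P_s$ with $s>0$ have the same normal cones. Let $a_i\in\operatorname{span}T$ be their inward facet normals. Then $P_s$ is described by
$$B_Ey+b_E=0,\qquad a_i^Ty\ge\min_{p\in P}a_i^Tp+s\min_{p\in Q}a_i^Tp .\tag{3.3}$$
This also holds for $s=0$: a point $y$ satisfying that system has $y+sQ\subseteq P_s$ for all $s>0$, and so lies in $P$. Each $a_i$ is nonnegative on $T$, hence positive on $\operatorname{ri}T$. Thus (3.3) satisfies Assumption 2.2, and Lemma 3.1 applies to this description of $P$ as well.

We need a way to remove solutions of total index zero. As in [4], we move them off the boundary and apply Hopf's extension theorem [7]. That theorem states that a continuous map of degree zero from the boundary of a convex body in $\mathbb R^m$ into $\mathbb R^m\setminus\{0\}$ extends to the body without zeros. For $m=1$, degree zero means that the two boundary values have the same sign.

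**Lemma 3.2.** Let $K$ be a polyhedron, $H:\mathbb R^n\to\mathbb R^n$ a continuous map, and $U$ an open ball with $\operatorname{ind}(K,H;U)=0$. Then some continuous $\widetilde H$ equals $H$ outside $U$ and gives no solution of VI$(K,\widetilde H)$ in $U$.

**Proof.** Let $\Phi(w)=\Pi_K(w-H(w))$. Choose open balls with $\overline{U_2}\subset U_1$ and $\overline{U_1}\subset U$, such that $U_2$ contains the solutions in $U$. Replacing $H(w)$ by a convex combination of $H(w)$ and $w-\Phi(w)$ leaves $\Phi$ unchanged. Using a cutoff function, we may therefore assume that $H(w)=w-\Phi(w)$ on $U_1$.

Choose $p\in\operatorname{ri}K$ and a cutoff function $\chi$ supported in $U_1$ and equal to 1 on $U_2$. On $U_1$, replace $H$ by
$$w-\bigl[(1-\eta\chi(w))\Phi(w)+\eta\chi(w)p\bigr].$$
The bracketed point lies in $K$, so this function is its own residual. For small $\eta>0$, its zeros form a compact subset of $U_2\cap\operatorname{ri}K$ and have total degree zero.

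If there are no zeros, we are done. Otherwise, enclose them in the interior of a convex body $Z\subset U_2\cap\operatorname{ri}K$, relative to the affine hull of $K$. The restriction to $Z$ has degree zero by the reduction property; in particular, $\dim K\ge1$. Hopf's theorem replaces it by a nonvanishing function parallel to $K$ with the same boundary values. No point of $Z$ is then a solution. Finally, extend the resulting function from the closed set $K\cup(\mathbb R^n\setminus U)$ by Tietze's theorem. ∎

**Proposition 3.1.** In either case, let $C$ be balanced for $\mathcal A$. There are functions $G_s$, defined for small $s>0$ and continuous in $(y,s)$, such that $\sup_y\|G_s(y)-f(y)\|=O(s)$ and the solution set of VI$(P_s,G_s)$ converges to $C$ in the Hausdorff metric. If $C$ is empty, so is this solution set.

**Proof.** *Step 1: a constant perturbation.* Each face of $P_s$ has the form $P[a]+sQ[a]$, and the subspace $L$ parallel to it does not depend on $s>0$. Fix $p\in P[a]$ and $p'\in Q[a]$. For a vector $\beta$, a solution of VI$(P_s,f+s\beta)$ in the relative interior of this face has the form $p+sp'+\xi$, where
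$$\xi\in L,\qquad \Pi_L\bigl(M\xi+f(p)+s(Mp'+\beta)\bigr)=0.\tag{3.4}$$

If $\Pi_LM$ is singular on $L$, choose a nonzero $\zeta\in L$ orthogonal to $ML$, and require that $\zeta^T(Mp'+\beta)\ne0$. Then (3.4) is solvable for at most one $s$. There are finitely many faces, so we can fix one $\beta$ meeting all these requirements.

On every other face, (3.4) determines one point, which is affine in $s$. The values of $s$ for which this point lies in the face, with $-f-s\beta$ in the normal cone of the face, form an interval. Consequently, for all small $s$, the solutions of VI$(P_s,f+s\beta)$ are finitely many points
$$v_j+sw_j,\qquad v_j\in S.\tag{3.5}$$

*Step 2: a triangulation.* Choose one set $\Gamma$ in Lemma 2.2 for all $P_s$ with $s>0$. Triangulate $S$ so that each $\nu^Tf$, $\nu\in\Gamma$, has constant sign on every open simplex. Include among the vertices all the $v_j$, all bridge ends, and a point of $C$ from each node and each bridge that meets $C$.

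Consider an edge of this triangulation, running from $v$ to $v+\ell u$ with $\|u\|=1$. The face
$$\sigma_s=P_s[f(v+ru)]$$
is the same for all $0<r<\ell$, and so are its summands in $P$ and $Q$. The summand in $P$ contains the edge. Let $L$ be the subspace parallel to $\sigma_s$. Then $u\in L$, and $\Pi_Lf$ vanishes on the edge. Hence $\Pi_LMu=0$, and (3.4) has no solution for this face when $s$ is small.

Moreover, $\dim L=1$ exactly when the open edge lies in a bridge of $\mathcal A$. In Case I this follows from Definition 3.1. In Case II, rigidity forces $\dim L=1$, while on a nonrigid bridge $L$ contains both $u$ and $u_A$.

Finally, the sign condition on $\Gamma$ gives a constant $\kappa_0>0$ with
$$\delta(f(v+ru))\ge\kappa_0\min(r,\ell-r).\tag{3.6}$$

*Step 3: moving index along an edge.* Choose $w_0$ and a closed ball $\Xi$ about zero in $L\cap u^\perp$ with $v+w_0+\Xi\subset\operatorname{ri}\sigma_1$. Introduce coordinates
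$$y=v+ru+s(w_0+\xi),\qquad r\in\mathbb R,\quad\xi\in u^\perp .$$
Suppose that $\xi\in\Xi$ and $0\le r\le(1-s)\ell$. Then $y$ is $(1-s)$ times a point of the edge plus $s$ times a point of $\operatorname{ri}\sigma_1$, so $y\in\operatorname{ri}\sigma_s$. At this point,
$$\Pi_L(f(y)+s\beta)=s\gamma_0(\xi),\qquad\text{where }\ \gamma_0(\xi)=\Pi_L(M(w_0+\xi)+\beta).$$
By Step 2, $\gamma_0$ does not vanish.

Let $\gamma_1:\Xi\to L\setminus\{0\}$ be continuous and equal to $\gamma_0$ on the relative boundary of $\Xi$. Let $m$ be the degree of
$$\xi+\alpha u\ \longmapsto\ (1-\alpha)\gamma_0(\xi)+\alpha\gamma_1(\xi),\qquad \xi\in\Xi,\ 0\le\alpha\le1.\tag{3.7}$$
If $\dim L\ge2$, every integer $m$ can be obtained. Indeed, deform $\gamma_0$ to be constant on a smaller ball. That ball, with its boundary collapsed, is a sphere of dimension $\dim L-1$, and we may insert on it a map of any degree into a sphere about zero in $L$. If $\dim L=1$, then $\Xi=\{0\}$, and we may take $\gamma_1(0)$ to be either $u$ or $-u$.

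Extend $\gamma_1-\gamma_0$ by zero to $L\cap u^\perp$, and then to a continuous function $\gamma:u^\perp\to L$ with compact support. For a large number $R$, let $\psi$ equal 0 on $(-\infty,R]$, equal 1 on $[R+1,\infty)$, and be affine in between. Define $G_s$ by adding to $f+s\beta$, for every edge, the term
$$s\,\psi(r/s)\,\psi((\ell-r)/s)\,\gamma(\xi).\tag{3.8}$$

On the support of (3.8), we have $Rs\le r\le\ell-Rs$. For $R\ge\ell$, the quantities $\|y-v-ru\|$, $\operatorname{dist}(y,\sigma_s)$ and $\|G_s(y)-f(v+ru)\|$ are $O(s)$ there, with constants independent of $R$. Fix $R$ large, and then take $s$ small. Distinct edges are disjoint or meet at a positive angle, so the supports are disjoint and avoid the points (3.5). By (3.6), Lemma 2.2 applies near each support.

A solution at which (3.8) is nonzero therefore lies in $\sigma_s$. It has $\xi\in\Xi$ and corresponds to a zero of (3.7), with $0<\alpha<1$. Thus new solutions occur only within $O(s)$ of the two endpoints of the edge. Their total index is $m$ near $v$. It is $-m$ near $v+\ell u$, where $\alpha$ decreases with $r$.

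All solutions of VI$(P_s,G_s)$ now lie within $O(s)$ of vertices. Let $i(v)$ be their total index near a vertex $v$. It is the index contributed by (3.5), plus the numbers $\pm m$ of the incident edges. It does not depend on $R$ or on small $s$.

*Step 4: using the labels.* Fix labels as in Definition 3.2. On a bridge of $\mathcal A$ disjoint from $C$, let $\gamma_1(0)$ point from the end labelled 0 toward the end labelled 1, on every edge. If a bridge of $\mathcal A$ meets $C$, split it at a vertex in $C$. On each part, let $\gamma_1(0)$ point away from the bridge end if its label is 0, and toward that end otherwise.

At a point $z$ inside any of these edges, the tangential component of $G_s$ on the nearby part of $\sigma_s$ is $s\gamma_1(0)$. By Lemma 2.2, $\gamma_1(0)$ orients $z$. Apply (3.2) to pieces whose cuts lie inside the edges adjacent to a given vertex or node. For a vertex $v\notin C$ inside a bridge of $\mathcal A$, we obtain $i(v)=1-1=0$. For a node $N$ disjoint from $C$, condition (ii) gives
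$$\sum_{v\in N}i(v)=0.$$

The edges in a node form a connected graph, and their integers $m$ are arbitrary. Changing them does not affect the sum over the node. Choose a spanning tree in each node, rooted at a vertex in $C$ if the node meets $C$, and put $m=0$ on the other edges of the node. Working inward from the leaves, choose the remaining integers so that $i(v)=0$ except at the root. If the node misses $C$, the root also has index zero. Carrying out Step 3 with these choices, we obtain
$$i(v)=0\quad\text{for every vertex }v\notin C.$$

*Step 5: removing the unwanted solutions.* Let $v\notin C$ be a vertex. By the form of (3.8), there is a continuous function $H$, independent of $s$, such that
$$G_s(v+sw)=f(v)+sH(w)$$
for $w$ in any fixed ball and all small $s$. Put
$$K=\operatorname{cone}\bigl(P[f(v)]-v\bigr)+Q[f(v)].$$
The set $(P_s[f(v)]-v)/s$ coincides with $K$ on any fixed ball when $s$ is small. By Lemma 2.2, the residual of VI$(P_s,G_s)$ at $v+sw$ is therefore $s$ times the residual of VI$(K,H)$ at $w$. This identity remains true if $H$ is replaced on both sides by another fixed continuous function.

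Choose a ball $U$ containing the rescaled solutions near $v$. Then $\operatorname{ind}(K,H;U)=i(v)=0$. Take $\widetilde H$ from Lemma 3.2, and add $s(\widetilde H-H)((y-v)/s)$ to $G_s$. After doing so at every such vertex, all solutions lie within $O(s)$ of $C$. If $C$ is empty, none remain.

*Step 6: obtaining every point of $C$.* Let $y_1,y_2,\dots$ be distinct points, finite or countable in number, that are dense in $C$. Choose $p_j\in Q[f(y_j)]$. Choose decreasing numbers $s_j>0$, tending to zero in the infinite case, so that for $s\le s_j$ the balls of radius $s$ about $y_i+sp_i$, $i\le j$, are disjoint.

Let $\chi_j(y,s)$ be a continuous cutoff function that vanishes outside the $j$th ball and for $s\ge s_j$, and equals 1 at the center for $s\le s_j/2$. On this ball, replace $G_s$ by $(1-\chi_j)G_s+\chi_jf(y_j)$. These changes are locally finite in $s>0$ and uniformly $O(s)$. They occur within $O(s)$ of $C$.

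For $s\le s_j/2$, the point $y_j+sp_j$ is a solution, because it lies in $P_s[f(y_j)]$. Since $C$ is compact, Hausdorff convergence follows. ∎

### The Nonlinear Problem

To prove that $D$ is balanced, we must orient the cuts for an arbitrary admissible perturbation. Call a point $z$ in a bridge with direction $e$ *sharp* if, for every multiplier $\mu$ of $z$ for $(f,c_0)$, the rows $B_i$ with $i\in E$ or $\mu_i>0$ span $e^\perp$. These rows always lie in $e^\perp$, and their span contains $f(z)$ and $T^\perp$.

Under LI, every bridge point is sharp, since the number of these rows is the codimension of $P[f(z)]$.

On a rigid bridge, all but finitely many points are sharp. Otherwise, the same proper subspace of $e^\perp$ would contain $T^\perp$ and the values of $f$ at two points of the bridge. It would then contain all values of $f$ on the bridge, contrary to rigidity.

**Lemma 3.3.** Let $z$ lie in a bridge with direction $e$. Suppose that $z$ is sharp, or consider only pairs with $c=c_0$. If $\eta$ is sufficiently small, $(G,c)$ is sufficiently close to $(f,c_0)$, and $(G,c)$ has no stationary point in $\Delta_z$, then $e$ or $-e$ orients $z$.

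**Proof.** Otherwise there are $\eta_k\to0$, pairs $(G^k,c^k)\to(f,c_0)$, and points $y_k,y_k'$ in the corresponding discs that are stationary for
$$(G^k+\alpha_ke,\ c^k)\quad\text{and}\quad(G^k-\alpha_k'e,\ c^k),\qquad 0<\alpha_k,\alpha_k'\le\eta_k .$$
If $y_k=y_k'$, a convex combination of the multipliers makes this point stationary for $(G^k,c^k)$. Hence $y_k\ne y_k'$. When $c^k=c_0$, this is already a contradiction, because Lemma 2.2 forces both points to equal $z$.

Suppose that $z$ is sharp. By (2.1), we may assume that the two sequences of multipliers converge to multipliers $\mu,\mu'$ of $z$. We may also assume that $(y_k'-y_k)/\|y_k'-y_k\|$ converges to a unit vector $w\perp e$. Since $\nabla c^k\to B$ uniformly, feasibility and complementarity give $B_Ew=0$ and, for $i\in J$,
$$B_iw\ge0\ \text{ if }\mu_i>0,\qquad B_iw\le0\ \text{ if }\mu_i'>0 .$$
Therefore $0\le\mu^TBw=f(z)^Tw=\mu'^TBw\le0$. It follows that $B_iw=0$ whenever $\mu_i>0$. Sharpness makes $w$ parallel to $e$, a contradiction. ∎

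**Theorem 3.1.** Let $(P,f)$ be the linearization of an admissible problem, and let $C\subseteq\mathbb R^n$.

(a) Some admissible problem with linearization $(P,f)$ has $D=C$ if and only if $C$ is a closed subset of $S$ that is balanced for the rigid bridges.

(b) Some admissible problem with linearization $(P,f)$ and affine constraints has $D=C$ if and only if $C$ is a closed subset of $S$ that is balanced for all bridges. If the given problem satisfies LI, the same holds with LI in place of affine constraints.

In both parts, the realizing problem can be chosen with a scalar parameter $t$, with $F(x,t)=Mx+tq+O(t^2)$ uniformly in $x$, and with $X(t)$ converging to $C$ as in Proposition 3.1.

**Proof.** *Necessity.* By Lemma 2.1, $D$ is a closed subset of $S$. Let $\mathcal A$ be the family of bridges in question. Lemma 3.3 applies to $(f_t,c_t)$ at all but finitely many points of each bridge in $\mathcal A$; for affine constraints, this is because $c_t=c_0$.

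Consider a bridge end whose node or whose bridge misses $D$. Since $D$ is closed, an adjacent segment of the bridge misses $D$. Choose a cut in this segment, before the midpoint of the bridge, at which Lemma 3.3 applies. These cuts determine a piece $W$ for each node that misses $D$, and a middle segment $W$ for each bridge that misses $D$. In each case $\overline{U_W}$ misses $D$.

Fix a small $\eta$, and then a small $t$. The set $X(t)$ misses all these sets $\overline{U_W}$, so $\operatorname{ind}(f_t,c_t;U_W)=0$. By Lemma 3.3, we may choose an orienting vector at each cut. Label the corresponding bridge end 0 if this vector points away from that end, and 1 otherwise. Label the remaining ends arbitrarily.

For a node that misses $D$, formula (3.2) is condition (ii). For a bridge that misses $D$ and has labels $\theta,\theta'$, it reads
$$0=1-(1-\theta)-(1-\theta'),$$
which is condition (i).

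*Sufficiency.* Apply Proposition 3.1, using Case II for (a) and Case I for (b). Take $x^*=0$, $\varepsilon^*=0$, $\varepsilon_0=1$, and
$$F(x,t)=\begin{cases}t\,G_t(x/t),&t>0,\\ Mx+tq,&t\le0.\end{cases}$$
This function is continuous and differs from $Mx+tq$ by $O(t^2)$, uniformly in $x$. Impose the equalities $B_Ex+tb_E=0$. In Case I, impose $B_Jx+tb_J\ge0$. In Case II, impose
$$a_i^Tx-t\min_{p\in P}a_i^Tp-t^2\min_{p\in Q}a_i^Tp\ge0 .$$
Assumptions 2.1 and 2.2 hold, and the multiplier at the origin is zero. The linearization is $(P,f)$, so Assumption 2.3 holds too. In Case I, the constraints are affine, and they satisfy LI if the given problem does.

For $t>0$, the feasible region is $tP_t$. The constraints are linear in $x$, so stationary points and solutions coincide. Thus $X(t)$ is the solution set of VI$(P_t,G_t)$, which converges to $C$. ∎

In several important cases there are no bridges to consider.

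**Corollary 3.1.** If $\dim P\ge4$, the sets $D$ of the admissible problems with linearization $(P,f)$ are exactly the closed subsets of $S$ that meet every component of nonzero index. Under SOC, the same holds in every dimension within each of the following classes of admissible problems, provided that the given problem belongs to it: those satisfying LI, and those with affine constraints independent of $\varepsilon$.

**Proof.** For an empty family, Definition 3.2 says precisely that every component missing $C$ has index zero. The first claim now follows from (3.1). In the two listed classes, $P$ is a translate of $T$. Every one-dimensional face then has a direction $e\in T$, and SOC gives $e^TMe>0$. Hence there are no bridges. The construction in Case I stays within each class. ∎

We can now settle Conjecture 3.1 of [15]. Part (c) below also removes LI from Theorem 3.2 of that paper.

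**Corollary 3.2.** (a) The equality $D=S$ holds for every admissible problem with linearization $(P,f)$ if and only if $S$ is finite and each of its points has nonzero index.

(b) If $S$ is infinite, equality already fails for a problem with affine constraints and $F(x,t)=Mx+tq+t^2\beta$.

(c) The condition in (a) holds if every $y\in S$ has a multiplier that is positive on all inequalities of $P$ binding at $y$.

**Proof.** For the problem in (b), formula (3.5) in Case I shows that $D$ is finite. This proves (b). If $S$ is finite, there are no bridges, and Theorem 3.1 gives (a).

Under the hypothesis of (c), each $y\in S$ lies in the relative interior of $\sigma=P[f(y)]$. Let $L$ be parallel to $\sigma$, and suppose that $\Pi_LMu=0$ for some nonzero $u\in L$. The points $y'\in y+\mathbb Ru$ with $y'\in\operatorname{ri}\sigma$ and $P[f(y')]=\sigma$ form an open interval in $S$. This interval is bounded. At an endpoint $y''\in S$, we have $y''\in\sigma\subseteq P[f(y'')]$ and, by hypothesis, $y''\in\operatorname{ri}P[f(y'')]$. The two faces therefore coincide, and $y''$ belongs to the open interval, a contradiction.

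Thus $\Pi_LM$ is nonsingular on $L$. By Lemma 2.2, $y$ is isolated and has index $\pm1$. ∎

Following [15], call a problem *differentiable* in the given direction, with derivative $d$, if $X(t)$ shrinks to $d$. We also require $X(t)$ to be nonempty for small $t$.

**Corollary 3.3.** Every admissible problem with linearization $(P,f)$ is differentiable if and only if $S$ is a single point of nonzero index. Under SOC, the index requirement is automatic. If $\dim P\ge4$, some such problem has derivative $d$ if and only if $d\in S$ and every component not containing $d$ has index zero.

**Proof.** If $S$ is a single point of nonzero index, then $X(t)$ is nonempty by stability of the degree, and converges by Lemma 2.1. Conversely, $S$ itself is always balanced, and the empty set is balanced if $S$ is a single point of index zero. Theorem 3.1 gives the first claim.

Under SOC, the solutions of VI$(P,(1-\alpha)f+\alpha\,\mathrm{id})$ are uniformly bounded for $0\le\alpha\le1$, by the normalization used in Lemma 2.1. At $\alpha=1$ the residual is $y-\Pi_P(0)$. Hence $S$ has total index 1.

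The last claim is Theorem 3.1(a) with $C=\{d\}$. ∎

The following example shows that the flow condition is needed even under the original hypotheses of [15].

**Example 3.1.** Let
$$F(x,\varepsilon)=(-x_2+2x_3,\ -x_2+x_3,\ x_1-2x_2+x_3)^T,$$
with constraints $x\ge0$ and $2\varepsilon+x_3-2x_1-2x_2\ge0$. Take $x^*=0$, $\varepsilon^*=0$ and $\varepsilon_0=1$. The direction $(1,1,5)$ verifies SMFCQ. On $T$ we have $y_1+y_2\le y_3/2$, so
$$y^TMy=3y_1y_3-y_2(y_1+y_2)-y_2y_3+y_3^2\ge y_3^2/4 .$$
Thus SOC holds.

Let $\mu$ be the multiplier of the last constraint of $P$. At a solution, $w=f(y)+\mu(2,2,-1)^T$ is nonnegative and complementary to $y$. If $y_3>0$, then $w_1=w_2+y_3>0$, so $y_1=0$ and $\mu=y_3-2y_2\ge0$. This gives $w_2>0$, $y_2=0$ and $\mu>0$, although the last constraint is slack. Hence $y_3=0$, and the remaining conditions give
$$S=N\cup A\cup N',$$
where
$$N=\{(r,0,0)\mid0\le r\le1\},\qquad A=\{(1-r,r,0)\mid0<r<\tfrac27\},\qquad N'=\{(\tfrac57,\tfrac27,0)\}.$$
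The only bridge is $A$. It is rigid, because the vectors $f=(-r,-r,1-3r)$ span a plane.

To compute $\iota(N)$, add $\eta(1,2,1)^T$ to $f$; its component along $A$ points away from $N$. With $\mu=0$, the solutions are $0$ and $\eta(4,3,1)$. The first is a strictly complementary vertex. The second is interior, and $\det M=1$. Each therefore has index 1. A solution near $N$ with $\mu>0$ would be near $(1,0,0)$ and have $y_3=0$ and $w_1=0$. Then $w_2=\eta$, so $y_2=0$ and $w_1=\eta+2\mu>0$, a contradiction.

Thus $\iota(N)=2$. Since the total index is 1, formula (3.2) gives $\iota(N')=0$. The node $N$ has only one bridge end, so it cannot miss a balanced set. Conversely, the labels 1 at $N$ and 0 at $N'$ work for every closed subset of $S$ that meets $N$. These subsets are therefore exactly the possible sets $D$. The index of the connected set $S$ alone would have allowed every nonempty closed subset.

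Now add a variable $x_4\ge0$ with $F_4=x_4+\varepsilon$. The solutions have $y_4=0$, and the bridge and the numbers $\iota$ are unchanged, but the bridge is no longer rigid. With affine constraints, $D$ must still meet $N$. With general admissible constraints, every nonempty closed subset of $S$ occurs. Hence the two parts of Theorem 3.1 differ.

## 4. Consequences for optimization problems

When $F$ is the gradient of an objective function, $SP(\varepsilon)$ is the set of Karush-Kuhn-Tucker points of a nonlinear program. For admissible programs, the necessity parts of Theorem 3.1 apply without change, as do the sufficient conditions for $D=S$ in Corollary 3.2. These statements concern all stationary points, not only local minima.

The functions built in Proposition 3.1 need not be gradients, so we make no claim that every balanced set arises from a nonlinear program. However, if $M$ is symmetric, the problem in Corollary 3.2(b) is a parametric quadratic program. Thus, whenever $M$ is symmetric and $S$ is infinite, the conjectured equality fails within optimization. We close with two explicit failures, both satisfying LI and SOC at $x^*=0$, $\varepsilon^*=0$, with $\varepsilon_0=1$.

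**Example 4.1.** Consider the following variant of Example 4.1 of [15]:
$$\text{minimize }\ \tfrac12(x_1+x_2)^2-\varepsilon(x_1+x_2)+\varepsilon^2x_1\quad\text{subject to }x\ge0 .$$
The program is convex, and its only stationary point for $\varepsilon>0$ is $(0,\varepsilon)$. Thus $D=\{(0,1)\}$, whereas $S$ is the whole segment $\{y\ge0\mid y_1+y_2=1\}$.

**Example 4.2.** Finiteness of $S$ does not suffice. Consider
$$\text{minimize }\ \tfrac12x_1^2+2x_1x_2+\tfrac12x_2^2-(2\varepsilon+\varepsilon^2)x_1-\varepsilon x_2\quad\text{subject to }x\ge0 .$$
Checking the four complementarity patterns gives $S=\{(2,0),(0,1)\}$ and $X(t)=\{(2+t,0)\}$. The point $(0,1)$ has index zero, and the term $-\varepsilon^2x_1$ removes it.
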